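# A Sharp Sample Threshold for a Composite Neural Network to Beat All of Its Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A composite neural network joins frozen pre-trained models by trainable connections. The main theorem of Yang and Chen states that, with $K$ components and $N$ samples, some choice of connecting weights has lower *training* loss than every component with probability at least $1-(K+1)/\sqrt N$. We determine when a trained composite network has lower *test* loss than every component.

Suppose the best affine combination improves on the best component by $\Delta$, the labels have conditional second moment at most one, and the input distribution is known. The threshold is
$$N=\frac{\sqrt{2K\log K}}{\Delta}.$$
Slightly above it, a single neuron with explicit weights succeeds with probability tending to one. Slightly below it, every learning method fails on some instance with probability tending to one. At confidence $1-\delta$, the sample complexity has order $(\sqrt{K\log(K/\delta)}+\log(1/\delta))/\Delta$, at every depth. The components may be arbitrary square-integrable functions. Methods that see only the labeled sample need at least $(1-o(1))K/\Delta$ samples in the worst case.

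## 1 Introduction

Many prediction systems are assembled from pre-trained models. Their weights stay frozen, and a modest labeled sample is used to fit the connections between them. The assembly is worthwhile if it predicts better than each of its parts.

Yang and Chen [1], [2] call this the "No-Worse" property and study it for the training loss. They treat the output vectors of the components as random and assume $K<2\sqrt N-1$. Their theorems state that suitable weights exist with probability at least $1-(K+1)/\sqrt N$ for one hidden layer, and at least $(1-(K+1)/\sqrt N)^H$ for $H$ layers. The behavior on new data is left open.

Aggregation theory does concern new data. It shows how to come within order $(\log K)/N$ of the best component, and within order $K/N$ of the best linear combination [3]–[5]. The first guarantee never certifies an improvement. The second certifies one when $N\Delta$ exceeds a multiple of $K$, where $\Delta$ is the gap between the two benchmarks.

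We show that $N\Delta\approx\sqrt{2K\log K}$ is necessary and sufficient, including the constant. The threshold balances two quantities. A sample too small to learn the best combination still allows a gain of about $N\Delta^2/K$. Not knowing which component is best costs about $2(\log K)/N$.

For a fixed gap, the comparison with [1], [2] is as follows.

| | Yang and Chen | This work |
|---|---|---|
| Loss | training | test |
| Number of components | $K<2\sqrt N-1$ | up to order $N^2/\log N$ |
| Failure probability for $K\le\sqrt N$ | $(K+1)/\sqrt N$ | $e^{-\Omega(N)}$ |
| Effect of depth | bound decays with $H$ | none |
| Converse | none | matching, for all predictors |

The hypotheses also differ. Our components are fixed, and the probability is over the sample. The gap replaces the randomness of the components. Some such condition is needed, since no predictor beats a component that equals the regression function. We also use the distribution of the unlabeled inputs, and Section 3.3 shows what happens without it.

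## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$, $[K]^+=[K]\cup\{0\}$ and $d=K+1$, where $K\ge1$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line.

An *instance* consists of a distribution of $(\mathbf x,y)$ and real-valued pre-trained components $f_1,\dots,f_K$. We put $f_0=1$. The data are $N$ independent copies of $(\mathbf x,y)$. The test loss of a predictor $g$, the loss of the best component, and the *gap* are
$$\mathcal R(g)=\mathbb E(g(\mathbf x)-y)^2,\qquad \mathcal R_*=\min_{j\in[K]^+}\mathcal R(f_j),\qquad D=\mathcal R_*-\min_{\theta\in\mathbb R^d}\mathcal R\Big(\sum_{j=0}^K\theta_jf_j\Big).$$
Thus $D=0$ exactly when the residual of the best component is orthogonal to all components. This is the population version of the exceptional event in [1, Lemma 4]. We write $J$ for the index of a best component, and $\Delta$ for a prescribed lower bound on $D$.

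A composite network is a finite rooted directed acyclic graph. Each hidden unit applies an activation $\sigma$ to an affine function of its inputs, and the root is affine. Each pre-trained component must reach the root by a path whose interior nodes are hidden units. The graph may also contain non-instantiated components, whose weights are free. The single-layer network is $L_{(1)}(\sigma(L_{(0)}(f_1,\dots,f_K)))$, where $L_{(0)}$ and $L_{(1)}$ are scalar affine maps.

A *training rule* maps the data to a predictor $\hat g$. It knows the components and may be randomized. It *succeeds* if $\mathcal R(\hat g)<\mathcal R_*$, and *fails* otherwise.

## 3 Theoretical Analysis

Unless stated otherwise, we make three assumptions.

- **A1.** $\mathbb E[y^2\mid\mathbf x]\le1$, and $\mathbb Ef_j(\mathbf x)^2<\infty$ for every $j$.
- **A2.** The training rule may use the distribution of $\mathbf x$.
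- **A3.** The activation is measurable, grows at most linearly, and has a nonzero derivative at some point $z_0$.

Assumption A2 involves no labels. It holds, for example, when inputs are drawn uniformly from a known unlabeled pool. Assumption A3 covers the logistic function, the hyperbolic tangent and ReLU. The components need not be linearly independent, and the regression function need not lie in their span.

### 3.1 Single-Layer Composite Network

**Theorem 1.** *Consider the single-layer composite network.*

*(a) For every $\delta\in(0,1)$ there is a training rule such that, on every instance, with probability at least $1-\delta$,*
$$\mathcal R(\hat g)\le\mathcal R_*-\frac{ND^2}{256\,(d+ND)}+\frac{C\log(d/\delta)}{N}.\tag{1}$$

*(b) There is a training rule with the following property. For every $\varepsilon>0$, it succeeds with probability $1-o(1)$ as $K\to\infty$, uniformly over all $N$ and all instances with*
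$$ND\ge(1+\varepsilon)\sqrt{2K\log K}.$$

*Neither rule needs to know $D$.*

As in [1], we treat a linear activation first and then reduce the general case to it.

**(Case 1) Linear activation.** The network can now represent any affine combination of the components. Let $\phi=(\phi_1,\dots,\phi_r)$, with $r\le d$, be an orthonormal basis of their span in $L^2$. Under A2 it can be computed from the Gram matrix $(\mathbb Ef_if_j)_{i,j}$. Write
$$f_j=\langle a_j,\phi\rangle,\qquad Z=y\,\phi(\mathbf x),\qquad \mu=\mathbb EZ.$$
For every $v\in\mathbb R^r$,
$$\mathcal R(\langle v,\phi\rangle)=\mathbb Ey^2-\|\mu\|^2+\|v-\mu\|^2,\qquad \mathbb E\langle v,Z\rangle^2\le\|v\|^2.\tag{2}$$
Hence $D=\|a_J-\mu\|^2$ and
$$\mathcal R(\langle v,\phi\rangle)-\mathcal R_*=\|v-\mu\|^2-D.$$
Our task is to find a point closer to $\mu$ than every $a_j$. Since $\|\mu\|\le1$ and $\|a_0\|=1$, we always have $D\le4$.

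The first two lemmas let us compete with the best point of a finite list under (2) alone. They combine second-order exponential weights, as in [6], with quadratic bounds of the kind used by Catoni [7] and Delyon [8].

**Lemma 1.** *For $\eta,\gamma>0$, set $\alpha=(2\eta+\gamma)/6$, $\beta=(\eta+2\gamma)/6$, and*
$$P_+(t)=1+\eta t+\eta\alpha t^2,\qquad P_-(t)=1-\gamma t+\gamma\beta t^2.$$
*Both polynomials are positive on $\mathbb R$, and $\eta^{-1}\log P_+(t)+\gamma^{-1}\log P_-(t)\ge0$ for all $t$.*

*Proof.* The discriminants are negative because $4\alpha>\eta$ and $4\beta>\gamma$. The stated sum vanishes at $0$. Its derivative is
$$\frac{(1+2\alpha t)P_-(t)+(2\beta t-1)P_+(t)}{P_+(t)P_-(t)}=\frac{2\alpha\beta(\eta+\gamma)\,t^3}{P_+(t)P_-(t)},$$
so $0$ is its global minimizer. ∎

**Lemma 2.** *Fix $b_1,\dots,b_M\in\mathbb R^r$ and $\eta,\gamma>0$ with $\eta+\gamma\le1$. From $n$ independent copies of $Z$ one can compute a point $\bar m$ in the convex hull of the $b_k$ with the following property. For each $k$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
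$$\|\bar m-\mu\|^2+(1-\eta-\gamma)\|\bar m-b_k\|^2\le\|b_k-\mu\|^2+\frac2n\left(\frac{\log(2M/\delta)}{\eta}+\frac{\log(2/\delta)}{\gamma}\right).$$

*Proof.* Take $\alpha,\beta$ from Lemma 1. Put $\lambda=\eta(1-2\alpha)$, which is positive since $\alpha\le1/3$. Start with weights $w_{0,k}=1/M$. At step $i$, let $m_i$ minimize the strongly convex function
$$m\mapsto\frac\lambda2\|m\|^2+\log\sum_kw_{i-1,k}\exp\big(-\lambda\langle b_k,m\rangle-\eta\alpha\|b_k\|^2\big).$$
Set $h_{i,k}=b_k-m_i$ and
$$u_{i,k}=w_{i-1,k}\exp\big(-\eta\langle h_{i,k},m_i\rangle-\eta\alpha\|h_{i,k}\|^2\big),\qquad w_{i,k}=u_{i,k}\,P_+(\langle h_{i,k},Z_i\rangle).$$
The output is $\bar m=n^{-1}\sum_im_i$.

Up to a factor independent of $k$, the number $u_{i,k}$ is the $k$th summand inside the logarithm at $m=m_i$. The first-order condition therefore gives $\sum_ku_{i,k}h_{i,k}=0$. In particular, $m_i$ lies in the convex hull.

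Write $\mathbb E_{i-1}$ for expectation given $Z_1,\dots,Z_{i-1}$. The last identity, (2) and $1+t\le e^t$ give
$$\begin{aligned}\mathbb E_{i-1}\sum_kw_{i,k}&\le\sum_ku_{i,k}\big(1+\eta\alpha\|h_{i,k}\|^2\big)\\&=\sum_ku_{i,k}\big(1+\eta\langle h_{i,k},m_i\rangle+\eta\alpha\|h_{i,k}\|^2\big)\le\sum_kw_{i-1,k}.\end{aligned}$$
Thus $\mathbb Ew_{n,k}\le1$.

Now fix $k$, write $h_i=h_{i,k}$, and define
$$Q=\prod_{i=1}^nP_-(\langle h_i,Z_i\rangle)\exp\big(\gamma\langle h_i,\mu\rangle-\gamma\beta\|h_i\|^2\big).$$
Each factor has conditional mean at most one by (2), so $\mathbb EQ\le1$. Lemma 1 and $\alpha+\beta=(\eta+\gamma)/2$ imply
$$\begin{aligned}\frac{\log(Mw_{n,k})}{\eta}+\frac{\log Q}{\gamma}&\ge\sum_i\Big(\langle h_i,\mu-m_i\rangle-\frac{\eta+\gamma}2\|h_i\|^2\Big)\\&=\frac12\sum_i\Big(\|m_i-\mu\|^2-\|b_k-\mu\|^2+(1-\eta-\gamma)\|m_i-b_k\|^2\Big).\end{aligned}$$
By Markov's inequality, $w_{n,k}$ and $Q$ are both at most $2/\delta$ with probability at least $1-\delta$. Convexity of the squared norm finishes the proof. ∎

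To improve on a component, we move it a short distance toward an estimate of $\mu$. Since $Z$ may have heavy tails, we form this estimate from a subset of block means.

**Lemma 3.** *Let $\xi_1,\dots,\xi_{4q}$ be independent centered vectors in $\mathbb R^r$, $r\le d$, with covariances at most $\nu^2I$. Fix $u\in\mathbb R^r$ and $s\ge0$. With probability at least $1-e^{-q/2}$, some $S\subset[4q]$ of size $q$ satisfies*
$$\Big\|u+\frac sq\sum_{i\in S}\xi_i\Big\|\le\sqrt{\|u\|^2+4ds^2\nu^2/q}+2s\nu.$$

*Proof.* Scan the vectors in order, keeping a current point $p$ that starts at $u$. Accept $\xi_i$ if
$$\langle p,\xi_i\rangle\le2\nu\|p\|\quad\text{and}\quad\|\xi_i\|^2\le4d\nu^2,$$
and in that case add $(s/q)\xi_i$ to $p$. Given the past, each condition fails with probability at most $1/4$. The number of acceptances therefore dominates a $\mathrm{Bin}(4q,1/2)$ variable. By Hoeffding's inequality it is at least $q$ with probability at least $1-e^{-q/2}$.

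Put $\tau=s\nu/q$. An acceptance produces a point of squared norm at most $(\|p\|+2\tau)^2+4d\tau^2$. By induction, the norm after $j$ acceptances is at most $\sqrt{\|u\|^2+4dj\tau^2}+2j\tau$. Let $S$ consist of the first $q$ accepted indices. ∎

*Proof (of Theorem 1(a), Case 1).* Let $q=\lceil2\log(2/\delta)\rceil$. If $N<8q$, the output $v=0$ satisfies (1), because $\|\mu\|^2\le1<8q/N$.

Otherwise, form $4q$ disjoint blocks of $\lfloor N/(8q)\rfloor$ samples. Their means $\bar Z_1,\dots,\bar Z_{4q}$ have covariance at most $\nu^2I$, where $\nu^2=16q/N$. Consider the list
$$(1-s)a_j+\frac sq\sum_{i\in S}\bar Z_i,\qquad j\in[K]^+,\quad s\in\{0,1/d,\dots,1\},\quad S\subset[4q],\ |S|=q.$$
It has $M\le d(d+1)2^{4q}$ entries, so $\log M\le C\log(d/\delta)$.

For the analysis, put $V=64d/N$, $s_*=D/(D+V)$ and $s=\lfloor ds_*\rfloor/d$. Since $s\le s_*$,
$$(1-s)^2D+s^2V\le(1-s)D.$$
Apply Lemma 3 with $u=(1-s)(a_J-\mu)$ and $\xi_i=\bar Z_i-\mu$. With probability at least $1-\delta/2$, some entry $b$ satisfies
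$$\|b-\mu\|^2\le\big(\sqrt{(1-s)D}+2s\nu\big)^2\le D-\frac{sD}2+12\nu^2,$$
where we used $4\nu\sqrt D\le D/2+8\nu^2$.

If $s_*\ge1/d$, then $s\ge s_*/2$. If $s_*<1/d$, then $D<V/(d-1)\le128/N$, so $s_*D<64/N$. In both cases $sD\ge s_*D/2-32/N$. Therefore
$$\|b-\mu\|^2\le D-\frac{ND^2}{4(ND+64d)}+\frac{192q+16}{N}.$$
At least $N/2$ samples remain unused. Apply Lemma 2 to the list with these samples, $\eta=\gamma=1/2$, and failure probability $\delta/2$. This adds at most $C\log(d/\delta)/N$ and proves (1). ∎

Splitting the sample in half loses a constant factor. For part (b), almost all samples must serve both to compete with the best component and to improve on it. A preliminary localization controls the resulting dependence.

*Proof (of Theorem 1(b), Case 1).* Put $\Lambda=\log d$ and take $K$ large. The hypothesis and $D\le4$ give $ND\ge\sqrt d$ and $N\ge\sqrt d/4$. All estimates below are uniform under this hypothesis.

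*Step 1: localization.* Use the first $\lceil N/\Lambda\rceil$ samples in Lemma 2, with list $a_0,\dots,a_K$, parameters $\eta=\gamma=1/4$, and $\delta=1/d$. Set $\rho^2=80\Lambda^2/N$. With probability at least $1-1/d$, the output $v_0$ satisfies
$$\|v_0-\mu\|^2+\tfrac12\|v_0-a_J\|^2\le D+\tfrac12\rho^2.\tag{3}$$
Condition on these samples and assume (3). Define
$$\mathcal B=\{v_0\}\cup\{a_j:\|a_j-v_0\|\le\rho\}.$$
Either $a_J\in\mathcal B$, or (3) gives $\|v_0-\mu\|^2<D$. So $\mathcal B$ contains a point within distance $\sqrt D$ of $\mu$. Also $\|v_0-\mu\|^2\le2D$, because $\rho^2=o(D)$.

*Step 2: aggregation.* There remain $n=(1-o(1))N$ samples. Use them in Lemma 2 with list $\mathcal B$, $\gamma=\Lambda^{-1/2}$, $\eta=1-\gamma$ and $\delta=1/\Lambda$. The output $v_1$ lies in the convex hull of $\mathcal B$. With probability $1-o(1)$,
$$\|v_1-\mu\|^2\le D+(2+o(1))\Lambda/N\le2D.\tag{4}$$

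*Step 3: a direction of improvement.* Put $T=d^{1/3}\sqrt n$ and $\tilde Z=Z\,\mathbf 1\{\|Z\|\le T\}$. Let $\tilde\mu$ be the average of $\tilde Z$ over the same $n$ samples. Write $\tilde\mu-\mu=e+\zeta$, where
$$e=\mathbb E\tilde Z-\mu,\qquad\zeta=\frac1n\sum_iU_i,\qquad U_i=\tilde Z_i-\mathbb E\tilde Z.$$
By (2) and the Cauchy–Schwarz and Markov inequalities,
$$\|e\|\le\Pr\{\|Z\|>T\}^{1/2}\le\sqrt d/T=d^{1/6}/\sqrt n.$$

Each $U_i$ has norm at most $2T$ and covariance $\Sigma\preceq I$. Hence $\mathbb E\|\zeta\|^2\le d/n$ and
$$\operatorname{Var}\|\zeta\|^2\le\frac{n\,\mathbb E\|U_1\|^4+2n^2\operatorname{tr}\Sigma^2}{n^4}\le\frac{4d^{5/3}+2d}{n^2}.$$
By Chebyshev's inequality, with probability $1-o(1)$,
$$\|\tilde\mu-\mu\|^2\le(1+o(1))\,d/N.\tag{5}$$

Next we show that, with probability $1-o(1)$,
$$\langle v_1-\mu,\tilde\mu-\mu\rangle=\langle v_1-\mu,e\rangle+\langle v_0-\mu,\zeta\rangle+\langle v_1-v_0,\zeta\rangle\le o(D).\tag{6}$$
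By (4), the first term is at most $\sqrt{2D/n}\,d^{1/6}=o(D)$. The second is centered, with variance at most $2D/n=o(D^2)$. The third is at most $\max_{b\in\mathcal B}\langle b-v_0,\zeta\rangle$, however $v_1$ depends on $\zeta$. This maximum involves at most $d+1$ fixed vectors of norm at most $\rho$. By Bernstein's inequality and a union bound, with probability $1-O(1/d)$ it is at most
$$C\rho\left(\sqrt{\Lambda/n}+T\Lambda/n\right)=O(d^{1/3}\Lambda^2/N)=o(D).$$

*Step 4: the output.* Let $s=\sqrt{2\Lambda/d}$ and $\hat v=(1-s)v_1+s\tilde\mu$. Expanding the square and using (4)–(6), we obtain
$$\begin{aligned}\|\hat v-\mu\|^2&\le(1-s)^2D+o(sD)+(1+o(1))\frac{2\Lambda+s^2d}{N}\\&=D-(2-o(1))\,sD+(4+o(1))\frac\Lambda N.\end{aligned}$$
The hypothesis gives $2sD\ge(4+4\varepsilon-o(1))\Lambda/N$. Hence, with probability $1-o(1)$,
$$\mathcal R(\langle\hat v,\phi\rangle)\le\mathcal R_*-2\varepsilon\Lambda/N.\tag{7}$$
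∎

**(Case 2) General activation.** We use the rescaling idea of [1, Lemma 7], with convergence in $L^2$ in place of convergence on the sample. Define
$$\sigma_\tau(u)=\frac{\sigma(z_0+\tau u)-\sigma(z_0)}{\tau\sigma'(z_0)}.$$
By A3 there is a constant $C_\sigma$ such that
$$|\sigma_\tau(u)|\le C_\sigma|u|,\qquad \sigma_\tau(u_\tau)\to u\ \text{ whenever }\tau\to0\text{ and }u_\tau\to u.\tag{8}$$

Let $g$ be the output of Case 1. Then $\sigma_\tau\circ g$ is a single-layer composite network, and it tends to $g$ in $L^2$ by dominated convergence. Moreover,
$$\sqrt{\mathcal R(\sigma_\tau\circ g)}\le\sqrt{\mathcal R(g)}+\|\sigma_\tau\circ g-g\|_{L^2},\qquad\sqrt{\mathcal R(g)}\le1+\|g\|_{L^2}.$$
Under A2, the rule can thus choose $\tau$ without labels so that the loss increases by at most $1/N$. This increase is absorbed in (1), and for large $K$ it is smaller than the margin in (7). Theorem 1 is proved. ∎

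### 3.2 Complicated Composite Network

Larger architectures raise two questions.

- **Q1:** Does the guarantee weaken as layers are added?
- **Q2:** Can more depth, more width or non-instantiated components lower the worst-case sample requirement?

Both answers are negative. We begin with Q1.

**Theorem 2.** *Theorem 1 holds, with the same constants and probabilities, for every composite network architecture.*

*Proof.* Let $g=\sum_j\theta_jf_j$ be the output of Case 1. Consider each pre-trained component or hidden unit that reaches the root through hidden units, and keep the first edge of a shortest such path. Give all other edges weight zero. The kept edges form a tree directed toward the root.

Let component $j$ send the signal $\theta_jf_j$. Let each hidden unit send $\sigma_\tau$ of the sum of the signals it receives. The root sums its signals and adds $\theta_0$. Every signal is an affine function of the sender's actual output, so this scheme is realized by a choice of weights and biases.

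By (8) and induction along the tree, the output converges pointwise to $g$ as $\tau\to0$. It is bounded by a constant, independent of $\tau$, times $\sum_j|\theta_jf_j|$. It therefore converges in $L^2$, and we choose $\tau$ as in Case 2. ∎

For Q2, we allow the rule to output any function whatever.

**Theorem 3.** *Let $K\ge4$ and $0<\Delta\le1/16$, and consider any training rule.*

*(a) If $N\Delta\ge1$, there is an instance of gap $\Delta$ on which*
$$\Pr\{\mathcal R(\hat g)>\mathcal R_*\}\ge\frac18\exp\left(-\frac{C(N\Delta)^2}{K+N\Delta}\right).$$

*(b) Fix $\varepsilon\in(0,1)$. If $N\Delta\le(1-\varepsilon)\sqrt{2K\log K}$, there is an instance of gap $\Delta$ on which this probability is $1-o(1)$ as $K\to\infty$. The $o(1)$ is uniform in $N$, $\Delta$ and the rule.*

*These instances have labels in $\{-1,1\}$ and linearly independent components bounded by one.*

We first describe the instances. Choose an integer $2\le M\le K/2$ and a number $0<a\le1/2$, and put $k=K-M$. The input space is the disjoint union of $k$ *cells* and the cube $\{-1,1\}^M$. With probability $\Delta$ the input is a uniform cell, and otherwise it is a uniform point of the cube.

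Draw hidden parameters $\omega\in\{-1,1\}^k$ and $J\in[M]$ uniformly and independently. Cell $i$ has label $\omega_i$. On the cube, the label is a sign with conditional mean $ax_J$.

For $j\le M$, let $f_j=ax_j$ on the cube and $f_j=0$ on the cells. Let $f_{M+i}$ be $a^2/2$ times the indicator of cell $i$. Neither the components nor the input distribution depend on $(\omega,J)$. Probabilities below include the draw of $(\omega,J)$, so each lower bound holds for at least one instance.

We have $\mathcal R(f_J)=1-(1-\Delta)a^2$. The constant $f_0$ and the other cube components have loss at least one. The cell components have loss at least $1-\Delta a^2$. So $f_J$ is best. The regression function lies in the span and has loss $(1-\Delta)(1-a^2)$, so the gap is $\Delta$.

Let $\|\cdot\|_\square$ be the $L^2$ norm for the uniform distribution on the cube. Then $\mathcal R(\hat g)-\mathcal R_*=\mathrm{Cost}-\mathrm{Gain}$, where
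$$\mathrm{Cost}=(1-\Delta)\|\hat g-ax_J\|_\square^2,\qquad \mathrm{Gain}=\frac\Delta k\sum_{i=1}^k\big(2\omega_i\hat g(i)-\hat g(i)^2\big).\tag{9}$$

**Lemma 4.** *Always $\mathrm{Gain}\le\Delta$. For $0<\lambda\le1/2$ and $h>0$,*
$$\Pr\{\mathrm{Gain}>\Delta h/k\}\le\exp\big(N\Delta(e^\lambda-1)-\lambda h\big).$$

*Proof.* Each summand in (9) is at most one. Condition on the data and the randomness of the rule. The labels of unobserved cells are then independent fair signs, and for such a cell
$$\mathbb E\exp\big(\lambda(2\omega_i\hat g(i)-\hat g(i)^2)\big)\le\exp\big((2\lambda^2-\lambda)\hat g(i)^2\big)\le1.$$
The number of observed cells is at most a $\mathrm{Bin}(N,\Delta)$ variable. Hence $\mathbb E\exp(\lambda k\,\mathrm{Gain}/\Delta)\le\exp(N\Delta(e^\lambda-1))$. Apply Markov's inequality. ∎

*Proof (of Theorem 3).* Write $t=N\Delta$.

(a) Take $M=2$, $\psi=\min\{1,24t/k\}$ and $a^2=4\Delta\psi\le1/4$. Lemma 4, with $\lambda=1/2$ and $h=24t$, gives
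$$\Pr\{\mathrm{Gain}>\Delta\psi\}\le e^{-11t}\le\tfrac18e^{-8t\psi}.\tag{10}$$

Guess $J$ by taking the nearer of $ax_1$ and $ax_2$ to $\hat g$. These two functions are at distance $a\sqrt2$. A wrong guess therefore forces $\mathrm{Cost}\ge(1-\Delta)a^2/2>\Delta\psi$.

For fixed $\omega$, the two laws of one observation have Hellinger affinity at least $\sqrt{1-a^2}$. By Le Cam's inequality $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$, the guess is wrong with probability at least
$$\tfrac14(1-a^2)^N\ge\tfrac14e^{-2Na^2}=\tfrac14e^{-8t\psi}.$$
Subtract (10) and use $t\psi\le Ct^2/(K+t)$.

(b) A rule may ignore samples, so we may increase $N$ to $\lfloor(1-\varepsilon)\sqrt{2K\log K}/\Delta\rfloor$. Take
$$M=\lfloor K/\log K\rfloor,\qquad a^2=\frac{2(1-\varepsilon)\log M}{(1-\Delta)N}=o(1).$$
Apply Lemma 4 with $\lambda=t^{-1/4}$ and $h=(1+\lambda)t$. The exponent is $-(1/2+o(1))\sqrt t$. So, with probability $1-o(1)$,
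$$\mathrm{Gain}\le(1+o(1))\frac{t^2}{NK}=\big((1-\varepsilon)^2+o(1)\big)\frac{2\log K}{N}.\tag{11}$$

Let $\mathcal J=\{j\in[M]:\|\hat g-ax_j\|_\square^2\le(1-\varepsilon/2)a^2\}$. The average squared distance from any function to $\ell$ orthogonal functions of norm $a$ is at least $a^2(1-1/\ell)$. Hence $|\mathcal J|\le2/\varepsilon$.

Let $\Pr_0$ be the law under which the cube labels are fair signs. The likelihood ratio of $J=j$ against $\Pr_0$ is $W_j=\prod(1+ayx_j)$, with the product over the samples in the cube. Given $J=j$, the variable $\log W_j$ has mean
$$N(1-\Delta)\big(a^2/2+O(a^4)\big)=(1-\varepsilon+o(1))\log M$$
and variance $O(Na^2)=O(\log M)$. Thus $W_j\le M^{1-\varepsilon/2}$ with probability $1-o(1)$. A change of measure gives
$$\Pr\{J\in\mathcal J\}\le o(1)+\frac{M^{1-\varepsilon/2}}{M}\,\mathbb E_0|\mathcal J|=o(1).$$
When $J\notin\mathcal J$, we have $\mathrm{Cost}>(1-\varepsilon/2)(1-\varepsilon)\,2\log M/N$. Since $\log M\sim\log K$, this exceeds the bound (11) for large $K$. ∎

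By (10), when $N\Delta\ge1$, no rule gains more than $CN\Delta^2/(K+N\Delta)$ on this family except with probability $e^{-11N\Delta}$. The negative term in (1) therefore has the optimal order. The three theorems also settle the dependence on the confidence level.

**Corollary 1.** *For every architecture and every $\Delta>0$, some rule succeeds on each instance of gap at least $\Delta$ with probability at least*
$$1-(K+1)\exp\left(-\frac{c(N\Delta)^2}{K+N\Delta}\right).$$
*For $K$ above a universal constant and $\Delta,\delta\in(0,1/16]$, the smallest sample size at which success can be guaranteed with probability $1-\delta$ is*
$$\Theta\left(\frac{\sqrt{K\log(K/\delta)}+\log(1/\delta)}{\Delta}\right).$$
*For fixed $\delta\in(0,1)$, it is $(1+o(1))\sqrt{2K\log K}/\Delta$ as $K\to\infty$, uniformly in $\Delta\le1/16$.*

*Proof.* Put $t=N\Delta$. The gain in (1) increases with $D$. Choose $\delta$ there so that $C\log(d/\delta)=t^2/(512(d+t))$. This gives the first claim, which is trivial if the resulting $\delta$ is at least one. The upper bound on the sample size follows.

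Conversely, Theorem 3(b) forces $t\ge\frac12\sqrt{2K\log K}$ for large $K$. Theorem 3(a) then forces
$$\frac{Ct^2}{K+t}\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta.$$
Hence $t\ge c\max\{\sqrt{K\log(1/\delta)},\log(1/\delta)\}$. The last claim follows from Theorems 1(b), 2 and 3(b). ∎

### 3.3 Compositing without the Input Distribution

We now drop A2, so the rule sees only the components and the labeled sample. This class includes the least-squares weights of [1], stacking, and backpropagation on the sample. Such rules need a number of samples linear in $K$ in the worst case. For bounded instances, however, a rough estimate of the Gram matrix can replace A2.

**Theorem 4.** *Consider rules that are not given the distribution of $\mathbf x$.*

*(a) Fix $\varepsilon\in(0,1)$. If $0<\Delta\le1/16$ and $N\Delta\le(1-\varepsilon)K$, then every such rule fails on some instance of gap $\Delta$ with probability $1-o(1)$ as $K\to\infty$.*

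*(b) Suppose that $|y|\le1$, $|f_j|\le1$ for all $j$, and $\|\phi(\mathbf x)\|^2\le\kappa$ almost surely. If $N\ge C\kappa\log(d/\delta)$, then some such rule satisfies, with probability at least $1-\delta$,*
$$\mathcal R(\hat g)\le\mathcal R_*-\frac{cND^2}{d+ND}+\frac{C\log(d/\delta)}N.$$
*Its output has one hidden layer of four ReLU units.*

For example, when $\kappa=O(K)$ and $\delta$ is fixed, $O(K\log K+\sqrt{K\log K}/\Delta)$ labeled samples suffice without side information.

*Proof.* (a) Modify the construction of Section 3.2. Take $M=\lfloor\sqrt K\rfloor$, $k=K-M-1$ and $a=1/(2N)$. Replace the cells by a Gaussian part of mass $\Delta$. On this part $y$ is a fair sign, $u\sim\mathcal N(0,I_k)$ is independent of $y$, and
$$\mathbf x=(u,z),\qquad z=\langle w,u\rangle-y.$$
The hidden vector $w$ is drawn from $\mathcal N(0,\tau^2I_k)$. Replace the cell components by the $k+1$ coordinates of $(u,z)$, set to zero on the cube. Each has loss above one, so $f_J$ is still best. Since $y=\langle w,u\rangle-z$ on the Gaussian part, the gap is still $\Delta$.

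Clipping never increases the loss, so assume $|\hat g|\le1$. Then
$$\mathcal R(\hat g)-\mathcal R_*\ge\mathrm{Cost}-2\Delta\Gamma,\qquad\Gamma=\mathbb E[y'\hat g(\mathbf x')\mid w,\hat g],$$
where $(\mathbf x',y')$ is a fresh point of the Gaussian part.

At most one $j$ has $\|\hat g-ax_j\|_\square^2<a^2/2$, and $W_j\le(1+a)^N\le2$. The change of measure used for Theorem 3(b) shows that $\mathrm{Cost}>a^2/4$ with probability at least $1-2/M$.

Let $E$ be the event that at most $k-2$ samples fall in the Gaussian part. By Chebyshev's inequality, $\Pr(E)=1-o(1)$. With a second fresh point,
$$\mathbb E[\Gamma^2\mathbf 1_E]=\mathbb E\big[y'y''\hat g(\mathbf x')\hat g(\mathbf x'')\mathbf 1_E\big].\tag{12}$$

On $E$, the $u$-vectors of the sample and of the two fresh points are almost surely linearly independent. Let $U$ have them as rows, and let $\vec y$ collect their labels. Condition on all the underlying variables except $w$ and the $z$-coordinates. The $z$-coordinates then have law $\mathcal N(-\vec y,\tau^2UU^\top)$. As $\tau\to\infty$, its total variation distance from $\mathcal N(0,\tau^2UU^\top)$ tends to zero.

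If the $z$-coordinates are drawn from the latter law, then $y'$ is independent of everything else on the right side of (12), and that expectation vanishes. By dominated convergence, (12) tends to zero as $\tau\to\infty$. Choose $\tau$ so that $\Pr(E\cap\{2\Delta\Gamma>a^2/4\})\le1/M$. The failure probability is then at least $\Pr(E)-3/M=1-o(1)$.

(b) We use two published results.

- The matrix Chernoff inequality [9, Theorem 1.1] implies that the average $\hat\Sigma$ of $\phi\phi^\top$ over $n$ samples satisfies $\frac12I\preceq\hat\Sigma\preceq2I$ with probability at least $1-2de^{-n/(8\kappa)}$.
- Suppose that the labels and $M$ fixed functions take values in $[-1,1]$. From $n$ samples, Audibert's star algorithm [4] returns a convex combination of two of the functions. With probability at least $1-\delta$, its loss exceeds the smallest of their losses by at most $C\log(2M/\delta)/n$.

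Form $\hat\Sigma$ from the first $\lfloor N/3\rfloor$ samples. With probability at least $1-\delta/3$, the matrix $A=\frac12\hat\Sigma^{-1}$ satisfies $\frac14I\preceq A\preceq I$. Condition on these samples, assume this event, and define
$$Z^{(j)}=(y-f_j(\mathbf x))\,A\phi(\mathbf x).$$
This vector has mean $A(\mu-a_j)$ and covariance at most $4I$.

The function it represents can be computed without knowing $\phi$. Let $F=(f_0,\dots,f_K)^\top$, and let $\hat G^+$ be the pseudoinverse of its empirical Gram matrix. Then, almost surely,
$$\langle Z^{(j)},\phi(\cdot)\rangle=\tfrac12(y-f_j(\mathbf x))\,F(\mathbf x)^\top\hat G^+F(\cdot).$$

Take $q=\lceil2\log(3/\delta)\rceil$. Since $\kappa\ge1$, the hypothesis gives $N\ge12q$. Form $4q$ new blocks of size $\lfloor N/(12q)\rfloor$, and list the points $a_j+\frac sq\sum_{i\in S}\bar Z_i^{(j)}$, with $j,s,S$ ranging as in the proof of Theorem 1(a).

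Put $\nu^2=96q/N$, $V=3072d/N$, $s_*=D/(D+V)$ and $s=\lfloor ds_*\rfloor/d$. Apply Lemma 3 with $u=(I-sA)(a_J-\mu)$. Here
$$\|u\|^2\le(1-s/4)D,\qquad 4ds^2\nu^2/q=s^2V/8\le sD/8.$$
With probability at least $1-\delta/3$, some entry $b$ therefore satisfies
$$\|b-\mu\|^2\le\big(\sqrt{(1-s/8)D}+2s\nu\big)^2\le D-sD/16+68\nu^2.$$
The earlier rounding argument gives $sD\ge s_*D/2-C/N$.

Clip all listed functions to $[-1,1]$, which does not increase their losses. Run the star algorithm on the remaining samples with failure probability $\delta/3$. This proves the bound. The output combines two clipped affine functions of the components, and each is represented by two ReLU units. ∎

## 4 Related Work

**Composite Networks.** The problem comes from Yang and Chen [1], and their journal paper [2] has the same probability bounds. We borrow their separation of linear and nonlinear activations and their rescaling of the activation.

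**Aggregation.** Tsybakov [3] established the optimal rates of model-selection, convex and linear aggregation. High-probability model-selection bounds are due to Audibert [4], Lecué and Rigollet [5] and Wintenberger [6], among others; see [10] for recent work. These results bound the excess loss over a benchmark. Convex aggregation can give a strict improvement for large $K$ when the convex hull already contains a good enough predictor, which we do not assume. Lemma 2 is an aggregation bound in this tradition and serves here as a tool.

**Shrinkage and Stacking.** Moving a fixed guess part of the way toward an unbiased estimate is Stein shrinkage. George [11] studied several shrinkage targets, and Leung and Barron [12] analyzed mixtures of least-squares estimators.

The closest upper bound we know is Bellec's oracle inequality for affine estimators [13, Theorem 2.1]. For a fixed design with Gaussian noise, applying it to a grid of shrinkage estimators yields a bound of the form (1). We do not claim that mechanism as new. Our contributions are the random-design guarantee under second moments alone, the exact threshold, the matching lower bounds, and the separation in Theorem 4.

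Chen, Klusowski and Tan [14] prove that stacking strictly improves the expected risk of a data-selected model among nested least-squares estimators. We treat arbitrary frozen components, compare with the truly best one, and obtain the improvement with high probability.

**Learning from Few Labels.** Dicker [15] and Kong and Valiant [16] show that, for known covariance, the loss of the best linear predictor can be estimated from about $\sqrt K$ samples. Kong and Valiant also prove a linear lower bound for unrestricted unknown covariance, which parallels Theorem 4(a). Their task is to estimate the attainable loss, whereas ours is to produce a better predictor. The small advantage gained by memorizing observed points, which underlies Lemma 4, appears in the theory of weak learning [17]. The blocks in Lemma 3 follow the median-of-means idea.

## 5 Conclusion

When the input distribution is known, a composite network can be trained to beat all $K$ of its components on new data once $N\Delta$ passes $\sqrt{2K\log K}$. A single neuron attains this threshold, and no architecture or training method improves it in the worst case. The dependence on the confidence level and the size of the gain are optimal up to constants.

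Two questions remain. One is the exact constant when $\log(1/\delta)$ is comparable to $\log K$ or larger. The other is the threshold when the gap is measured against the best nonlinear network of a given architecture, since that gap can be positive when $D=0$.
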